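\documentclass{llncs}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\nR}{\mathbb{R}}
\newcommand{\regret}{\mathcal{R}}
\newcommand{\PP}[1]{\mathbb{P}\left[ #1 \right]}
\newcommand{\EE}[1]{\mathbb{E}\left[ #1 \right]}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\hmu}{\widehat{\mu}}
\newcommand{\hsigma}{\widehat{\sigma}}
\newcommand{\htheta}{\widehat{\theta}}
\newcommand{\invphi}{\varphi^{-1}}

\begin{document}

\title{A Short Proof of Logarithmic Regret \\ for Generalized Risk-Averse Bandits}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof for Risk-Averse Bandits}
\institute{}

\maketitle

\begin{abstract}
Zimin, Ibsen-Jensen and Chatterjee proved that logarithmic regret is achievable in a stochastic bandit whose arms are ranked by any continuous function of the mean and the variance. We give a short, self-contained proof of their theorem, for the same algorithm and with the same constants. A few more lines give their bound for discontinuous functions.
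\end{abstract}

\section{Introduction}\label{section:intro}

In a stochastic multi-armed bandit, a learner repeatedly picks one of $K$ unknown distributions, the arms, and observes a loss drawn from it. Usually the learner competes with the arm of least mean. When the spread of the losses also matters, as in the choice of a medical treatment, it is more natural to rank the arms by a measure of risk.

Sani, Lazaric and Munos \cite{Sani} studied this problem for a linear combination of the mean and the variance. Zimin, Ibsen-Jensen and Chatterjee \cite{ZIC} allowed an arbitrary function $f$ of these two quantities. Their main theorem states that, for every continuous $f$, an algorithm called $\varphi$-LCB has logarithmic regret with high probability. Their proof, the only one we know of in this generality, has three parts. A multi-scale construction produces a strictly increasing modulus of continuity $\varphi$. Hoeffding's inequality and a variance lemma of \cite{Antos} give confidence intervals for all arms and all sample sizes. Finally, $\varphi$ is inverted at the last pull of each suboptimal arm.

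We prove the same theorem with less. (1)~The construction of $\varphi$, which is the most intricate part of the original proof, disappears. Our argument needs no strict monotonicity, continuity or invertibility of $\varphi$, so the ordinary modulus of continuity can be used as it is. (2)~No concentration result is imported. The confidence radius of $\varphi$-LCB is exactly the one that the elementary inequality $\cosh\lambda\le e^{\lambda^2/2}$ yields for the mean and the variance together. (3)~Each suboptimal arm is examined at a single sample size, fixed in advance. As a result, the failure probability over $n$ rounds drops from $4Kn\delta$ to $4(n+K-1)\delta$, and the same argument covers discontinuous functions.

The individual devices are known, and our contribution is to show that they suffice. Step (3) is taken from the analysis of UCB \cite{Auer} by Lattimore and Szepesv\'ari \cite[proof of Theorem~7.1]{LS}. The bound through $\cosh$ is the classical convexity argument of Hoeffding and Azuma \cite{Hoeffding,Azuma}. Reducing the empirical variance to two averages is standard and appears in \cite{Antos,Sani,Vakili}, among others. The modulus of continuity and the generalized inverse are textbook notions.

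\smallskip\noindent{\em Other related works.}
Confidence-bound algorithms have since been analysed for sub-Gaussian mean-variance bandits \cite{Hu} and for risk measures satisfying Lipschitz-type conditions \cite{Cassel,Tan}. Thompson sampling for continuous risk measures is treated in \cite{Chang}. Krishnamurthy \cite{Krishnamurthy} gives a short template for the analysis of optimistic algorithms. It takes as a hypothesis a uniform concentration bound with a radius of a prescribed form, which is not available for a general continuous $f$.

\smallskip\noindent{\em Organization.}
Section~\ref{section:problem} fixes the model. Sections~\ref{section:continuous} and~\ref{section:discontinuous} state the bounds for continuous and for discontinuous functions, and Section~\ref{section:discussion} discusses what has been saved. All proofs are in Section~\ref{section:proofs}.

\section{The problem}\label{section:problem}

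Arm $i\in\{1,\dots,K\}$ is a distribution $\nu_i$ on $[0,1]$ with mean $\mu_i$ and variance $\sigma_i^2$. We represent it by the point $\theta_i=(\mu_i,\sigma_i^2)$ of $D=[0,1]^2$, and we write $\|\cdot\|$ for the $\ell_1$-norm. Let $X_{i,s}\sim\nu_i$, for all $i$ and all $s\ge1$, be independent. The $s$-th pull of arm $i$, if it takes place, reveals $X_{i,s}$. The first $s$ samples give the estimate $\htheta_{i,s}=(\hmu_{i,s},\hsigma^2_{i,s})\in D$, where
\[
\hmu_{i,s}=\frac1s\sum_{j=1}^s X_{i,j}\enspace,\qquad
\hsigma^2_{i,s}=\frac1s\sum_{j=1}^s (X_{i,j}-\hmu_{i,s})^2\enspace.
\]

A known function $f:D\to\nR$ assigns to arm $i$ the risk $f_i=f(\theta_i)$. Fix an arm $i^\star$ of least risk and put $\Delta_i=f_i-f_{i^\star}$. Arm $i$ is \emph{suboptimal} if $\Delta_i>0$. Let $a_t$ be the arm pulled in round $t$, and let $T_i(t)$ count the pulls of arm $i$ in the first $t$ rounds. The regret after $n$ rounds is
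\begin{equation}\label{eq:regret}
\regret_n=\sum_{t=1}^n (f_{a_t}-f_{i^\star})=\sum_{i:\Delta_i>0}\Delta_i\,T_i(n)\enspace.
\end{equation}
We use the conventions $\inf\emptyset=\infty$, $1/\infty=0$ and $1/0=\infty$.

\section{Our Results}\label{section:results}

\subsection{Continuous functions}\label{section:continuous}

A \emph{modulus} of $f$ is a non-decreasing function $\varphi:\nR_+\to\nR_+$ with
\[
|f(\bx)-f(\bx')|\le\varphi(\|\bx-\bx'\|)\qquad\textrm{for all }\bx,\bx'\in D\enspace.
\]
We set $\invphi(y)=\inf\{z\ge0:\varphi(z)\ge y\}$, so that, by definition,
\begin{equation}\label{eq:inverse}
0\le z<\invphi(y)\quad\Longrightarrow\quad\varphi(z)<y\enspace.
\end{equation}
In \cite{ZIC}, a modulus is also required to vanish at $0$ and to be strictly increasing. In that case $\invphi$ agrees with the usual inverse wherever the latter is defined, so every choice of $\varphi$ allowed there is covered here.

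\begin{lemma}\label{lemma:modulus}
Let $f$ be continuous and let
\[
\omega(z)=\sup\{|f(\bx)-f(\bx')|:\bx,\bx'\in D,\ \|\bx-\bx'\|\le z\}\enspace.
\]
Then $\omega$ is a modulus of $f$, and $\omega^{-1}(y)>0$ for all $y>0$. The same holds for $z\mapsto\omega(z)+z$, which moreover vanishes at $0$ and is strictly increasing.
\end{lemma}

Fix $\delta\in(0,1)$ and define the confidence radius
\[
r_s=6\sqrt{\frac{\ln\frac1\delta}{2s}}=\sqrt{\frac{18\ln\frac1\delta}{s}}\enspace.
\]
Call the pair $(i,s)$ \emph{accurate} if $\|\htheta_{i,s}-\theta_i\|<r_s$.

\begin{lemma}\label{lemma:accurate}
Each fixed pair $(i,s)$, $s\ge1$, is accurate with probability at least $1-4\delta$.
\end{lemma}

The $\varphi$-LCB algorithm of \cite{ZIC}, shown in Figure~\ref{fig:lcb}, uses the indices
\begin{equation}\label{eq:index}
I_{i,s}=f(\htheta_{i,s})-\varphi(r_s)\qquad(s\ge1)\enspace.
\end{equation}
As usual, an arm with no samples has index $I_{i,0}=-\infty$.

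\begin{figure}[h]
\centering
\fbox{
\begin{minipage}{.93\textwidth}
{\bfseries Input}: a modulus $\varphi$ of $f$ and a number $\delta\in(0,1)$.\\
{\bfseries In round $t=1,\dots,n$}: pull an arm $a_t$ that minimizes $I_{i,T_i(t-1)}$ over $i$, breaking ties arbitrarily, and observe its next sample.
\end{minipage}
}
\caption{$\varphi$-LCB as an index rule}
\label{fig:lcb}
\end{figure}

\begin{theorem}[Theorem 1 of \cite{ZIC}, slightly strengthened]\label{theorem:continuous}
Let $f$ be continuous, let $\varphi$ be any modulus of $f$, and let $\delta\in(0,1)$. With probability at least $1-4(n+K-1)\delta$, and hence at least $1-4Kn\delta$, the $\varphi$-LCB algorithm satisfies
\[
\regret_n\le\sum_{i:\Delta_i>0}\frac{18\,\Delta_i\ln\frac1\delta}{(\invphi(\Delta_i/2))^2}+\sum_{i:\Delta_i>0}\Delta_i\enspace.
\]
In particular, for $n>4K$ the choice $\delta=1/n^2$ gives, with probability at least $1-4K/n$,
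\[
\regret_n\le\sum_{i:\Delta_i>0}\frac{36\,\Delta_i}{(\invphi(\Delta_i/2))^2}\ln n+\sum_{i:\Delta_i>0}\Delta_i\enspace.
\]
\end{theorem}

\noindent{\bf Efficiency.}
By Lemma~\ref{lemma:modulus}, every continuous $f$ has a modulus for which the coefficient of $\ln n$ is finite. Every modulus dominates $\omega$, so $\varphi=\omega$ gives the smallest bound. For a H\"older modulus $\varphi(z)=Lz^\alpha$, arm $i$ contributes $36(2L)^{2/\alpha}\Delta_i^{1-2/\alpha}$ to this coefficient, as in \cite{ZIC}.

\subsection{Discontinuous functions}\label{section:discontinuous}

This subsection is not needed for Theorem~\ref{theorem:continuous}. Let $d_\Omega(\bx)$ be the $\ell_1$-distance from $\bx$ to the set of discontinuities of $f$, and suppose that $e_i=d_\Omega(\theta_i)>0$ for every arm. The $\varphi$-LCB2 algorithm of \cite{ZIC} uses a local modulus $\varphi_i:\nR_+\to\nR_+$ for each arm. As in the original analysis, we treat these functions as given. We need only that $\varphi_i$ is non-decreasing and that
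\begin{equation}\label{eq:local}
|f(\bx)-f_i|\le\varphi_i(\|\bx-\theta_i\|)\qquad\textrm{for all }\bx\in D\textrm{ with }\|\bx-\theta_i\|<e_i\enspace.
\end{equation}

In Phase I the algorithm takes the arms in turn and pulls arm $i$ until its number of samples $s\ge1$ satisfies
\begin{equation}\label{eq:stop}
2r_s\le d_\Omega(\htheta_{i,s})\enspace.
\end{equation}
In Phase II it follows Figure~\ref{fig:lcb}, with $\varphi_i$ in place of $\varphi$ in (\ref{eq:index}). It halts after $n$ rounds, in whichever phase it is.

\begin{theorem}\label{theorem:discontinuous}
For every $n\ge1$ and $\delta\in(0,1)$, with probability at least $1-4(n+K-1)\delta$, the $\varphi$-LCB2 algorithm satisfies
\[
\regret_n\le\sum_{i:\Delta_i>0}\Delta_i\max\left\{\frac{162}{e_i^2},\ \frac{18}{(\invphi_i(\Delta_i/2))^2}\right\}\ln\frac1\delta+\sum_{i:\Delta_i>0}\Delta_i\enspace.
\]
\end{theorem}

This implies Theorem~2 of \cite{ZIC}, which has a sum in place of the maximum and assumes a lower bound on $n$.

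\section{Conclusion and discussion}\label{section:discussion}

The main theorem of \cite{ZIC} follows from uniform continuity, Markov's inequality and one comparison of indices. A routine way to shorten the original proof would be to quote standard facts: that $\omega$ is subadditive on a convex domain, hence continuous, so that $\omega(z)+z$ is a bijection of $\nR_+$; Hoeffding's inequality; and a deviation bound for the empirical variance. The proof below quotes none of them. The first is unnecessary because of (\ref{eq:inverse}), and the other two are replaced by the single computation that proves Lemma~\ref{lemma:accurate}.

We have kept the radius of \cite{ZIC} so that the algorithms are exactly theirs. That such a crude tail bound suffices shows that this radius is generous. We make no claim that the constants, or the dependence on $\varphi$, are optimal.

\section{Proofs}\label{section:proofs}

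\begin{proof}[Lemma \ref{lemma:modulus}]
Since $D$ is compact, $f$ is bounded and uniformly continuous. That is, $\omega$ is finite and $\omega(z)\to0=\omega(0)$ as $z\to0$. Hence both $\omega(z)$ and $\omega(z)+z$ stay below any given $y>0$ on a neighbourhood of $0$. The other claims are immediate from the definition of $\omega$.
\qed
\end{proof}

\begin{proof}[Lemma \ref{lemma:accurate}]
Put $\lambda=r_s/3$, so that $e^{-s\lambda^2/2}=\delta$. Let $Y_j=X_{i,j}-\mu_i$ and
\[
U=\frac1s\sum_{j=1}^sY_j\enspace,\qquad V=\frac1s\sum_{j=1}^s(Y_j^2-\sigma_i^2)\enspace.
\]
Then $\htheta_{i,s}-\theta_i=(U,\,V-U^2)$, and this vector has norm at most $2|U|+|V|$ because $|U|\le1$. So $(i,s)$ is accurate unless one of $U,-U,V,-V$ is at least $\lambda$.

Each of these four is the average $\overline W$ of $s$ independent copies of a variable $W\in[-1,1]$ with mean zero. Convexity gives $e^{\lambda W}\le\cosh\lambda+W\sinh\lambda$, and comparing power series gives $\cosh\lambda\le e^{\lambda^2/2}$. By Markov's inequality,
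\[
\PP{\overline W\ge\lambda}\le e^{-s\lambda^2}\left(\EE{e^{\lambda W}}\right)^s\le e^{-s\lambda^2/2}=\delta\enspace.
\]
Summing over the four cases proves the lemma.
\qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:continuous}]
For each suboptimal arm put $z_i=\invphi(\Delta_i/2)$. We may assume that $z_i>0$, since otherwise the bound is infinite. Define the non-random sample size
\begin{equation}\label{eq:m}
m_i=\left\lfloor\frac{18\ln\frac1\delta}{z_i^2}\right\rfloor+1\enspace.
\end{equation}
Then $r_{m_i}<z_i$, and so $2\varphi(r_{m_i})<\Delta_i$ by (\ref{eq:inverse}).

Let $A$ be the event that the pairs $(i^\star,s)$ for $1\le s\le n$ and the pairs $(i,m_i)$ for suboptimal $i$ are all accurate. There are at most $n+K-1\le Kn$ such pairs, so Lemma~\ref{lemma:accurate} gives $\PP{A}\ge1-4(n+K-1)\delta$.

An accurate pair $(i,s)$ has $|f(\htheta_{i,s})-f_i|\le\varphi(r_s)$, that is,
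\begin{equation}\label{eq:sandwich}
f_i-2\varphi(r_s)\le I_{i,s}\le f_i\enspace.
\end{equation}
Therefore, on $A$, for every suboptimal $i$ and every $0\le s\le n$,
\begin{equation}\label{eq:block}
I_{i^\star,s}\le f_{i^\star}=f_i-\Delta_i<f_i-2\varphi(r_{m_i})\le I_{i,m_i}\enspace.
\end{equation}
Once arm $i$ has $m_i$ samples, it thus loses to $i^\star$ in every remaining round. Hence $T_i(n)\le m_i$ on $A$, and (\ref{eq:regret}) gives the first bound. The second is the case $\delta=1/n^2$.
\qed
\end{proof}

\begin{proof}[Theorem \ref{theorem:discontinuous}]
Take $z_i=\min\{e_i/3,\ \invphi_i(\Delta_i/2)\}$, which we may again assume positive. Define $m_i$ by (\ref{eq:m}) and $A$ as before, and work on $A$. By (\ref{eq:local}), the inequalities (\ref{eq:sandwich}) hold with $\varphi_i$ for every accurate pair $(i,s)$ such that $r_s\le e_i$.

For a suboptimal arm we have $3r_{m_i}<e_i$, so the triangle inequality gives $d_\Omega(\htheta_{i,m_i})\ge e_i-r_{m_i}>2r_{m_i}$. By (\ref{eq:stop}), Phase I pulls this arm at most $m_i$ times.

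Suppose that Phase II is reached, and that $i^\star$ enters it with $s_0\le n$ samples. Then $2r_{s_0}\le d_\Omega(\htheta_{i^\star,s_0})\le e_{i^\star}+r_{s_0}$, so $r_s\le e_{i^\star}$ for all $s\ge s_0$. Consequently (\ref{eq:block}) holds, with $\varphi_i$ in place of $\varphi$, for $s_0\le s\le n$. Phase II therefore never pulls a suboptimal arm $i$ that has $m_i$ samples. Again $T_i(n)\le m_i$, and (\ref{eq:regret}) gives the bound.
\qed
\end{proof}

\end{document}
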